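# From Innermost to Full Almost-Sure Termination of Linear Locally Confluent Overlay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Innermost and full almost-sure termination (AST) are known to coincide for linear non-overlapping probabilistic term rewrite systems. Kassing, Frohn, and Giesl asked whether this extends to linear locally confluent overlay systems. We prove that it does, for their notion of local confluence, which compares multi-distributions. The equivalence also holds for strong AST, and for positive AST if the signature has a symbol of arity at least two. For AST, it fails if one compares ordinary distributions instead. We also give criteria based on critical peaks that strictly generalize the known theorem, and we weaken linearity for given start terms.

## 1 Introduction

Probabilistic term rewrite systems (PTRSs) [1, 3] describe randomized algorithms on recursive data structures. A PTRS is *almost-surely terminating* (AST) if it stops with probability 1, however its non-determinism is resolved. *Positive* AST (PAST) requires every evaluation to have finite expected length. *Strong* AST (SAST) requires a bound on these lengths for each start term. Proof methods for AST are more powerful for innermost than for full rewriting, so one needs criteria under which the two agree.

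For ordinary term rewrite systems (TRSs), Gramlich [7] showed that innermost termination implies termination for locally confluent overlay systems. Recently, Nishida [10] obtained the same implication for right-linear overlay systems. For PTRSs, Kassing, Frohn, and Giesl [8] proved that innermost and full (P)AST coincide for linear *non-overlapping* systems. The journal version [9] adds SAST and expected complexity, still for non-overlapping systems. This excludes every program that can choose between two rules for the same call.

In [8, Sect. 4.1] it is left open whether non-overlapping systems can be replaced by locally confluent overlay systems. Two obstacles are identified there. Minimal non-terminating evaluations need not exist. Moreover, Newman's Lemma is available for PTRSs without infinite paths [4], but a natural version of it fails under AST [5].

We solve this problem and prove the following results.

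- For linear overlay PTRSs that are locally confluent, or whose critical peaks are joinable in a weighted sense, innermost and full AST coincide, and so do the expected derivation heights. PAST coincides as well if some symbol has arity at least two (Thm. 10). This proviso cannot be dropped for infinite PTRSs.
- If equal terms may be merged when joining, as in [4], then even confluence does not suffice for AST (Counterex. 5). For linear overlay systems it does suffice for SAST (Thm. 12).
- For linear PTRSs, overlaps below the root are allowed if the critical peaks are joinable with matching lengths (Thm. 13).
- For AST of a given start term, linearity in Thm. 10 can be weakened to a condition on the terms that are copied or compared (Thm. 15). This result contains both Gramlich's theorem and the AST theorem of [8].

Our proofs build on three earlier ideas: the ordered local diagrams of van Oostrom and Toyama [11, 12], which Faggian [5] adapted to probabilistic rewriting; Gramlich's normalization of terminating subterms [7]; and moving innermost steps forward, as in [8]. We combine them with an induction over a *weight budget*. Under our hypotheses, innermost AST makes this induction well founded.

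Sect. 2 and 3 fix notation. Sect. 4 contains the main theorem and Sect. 5 its extensions. Full proofs are in App. A (for AST) and App. B (for PAST and SAST).

## 2 Preliminaries

We use the standard notions of term rewriting [2] over a signature $\Sigma$. Signatures and rule sets may be infinite. A step is *innermost* if all proper subterms of its redex are normal forms. A *constructor term* contains no root symbol of a left-hand side.

Let $\ell_1,\ell_2$ be the left-hand sides of two rules, renamed apart. Let $\theta$ be an mgu of $\ell_1|_\pi$ and $\ell_2$ for a non-variable position $\pi$ of $\ell_1$, where $\pi\neq\varepsilon$ if the rules are the same. The two resulting steps from $\ell_1\theta$ form a *critical peak*, which is a *root peak* if $\pi=\varepsilon$. A system is *non-overlapping* if it has no critical peaks. It is an *overlay system* if it has only root peaks. Overlay systems have the following property.

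> **(OS)** No instance of a proper non-variable subterm of a left-hand side is a redex.

**Theorem 1 (From Innermost to Full Termination [7]).** *A locally confluent overlay TRS is terminating iff it is innermost terminating.*

## 3 Probabilistic Term Rewriting

A *multi-distribution* is a finite multiset $\{p_1:t_1,\dots,p_k:t_k\}$ with all $p_j>0$ and $\sum_jp_j=1$. A PTRS $\mathcal S$ is a set of rules $\ell\to\{p_1:r_1,\dots,p_k:r_k\}$, where $\ell$ is not a variable and contains all variables of the $r_j$. We abbreviate $\ell\to\{1:r\}$ by $\ell\to r$.

A variable of a rule is *non-linear* if it occurs more than once in $\ell$ or more than once in some $r_j$. It is *balanced* if it occurs exactly once in $\ell$ and exactly once in each $r_j$. A PTRS is *linear* if it has no non-linear variables.

A *step* from $C[\ell\sigma]$ is given by a rule and a position. Its $j$-th *branch* leads to $C[r_j\sigma]$ with probability $p_j$. A *path* is a finite or infinite sequence of consecutive branches, and its probability is the product of their probabilities. The *reducts* of $t$ are the ends of the finite paths from $t$, including $t$ itself.

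We define termination via trees. The appendices of [8] show that this agrees with the definition via sequences of multi-distributions.

**Definition 2 (RST, AST, PAST, SAST).** In a *rewrite sequence tree* (RST) $T$, every node $v$ carries a term $t_v$. Every inner node also carries a step from $t_v$, whose branches lead to its children. Let $p_v$ be the probability of the path from the root to $v$, and let
$$|T|=\sum_{v\text{ leaf}}p_v,\qquad \operatorname{edl}(T)=\sum_{v\text{ inner node}}p_v .$$
Let $\operatorname{edh}_{\mathsf f}(t)$ be the supremum of $\operatorname{edl}(T)$ over all RSTs $T$ with root $t$. The term $t$ is *fAST* if all these trees satisfy $|T|=1$. It is *fPAST* if they all satisfy $\operatorname{edl}(T)<\infty$, and *fSAST* if $\operatorname{edh}_{\mathsf f}(t)<\infty$.

Allowing only innermost steps yields $\operatorname{edh}_{\mathsf i}$, *iAST*, *iPAST*, and *iSAST*. A PTRS has one of these properties if all terms have it.

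Note that $|T|<1$ implies $\operatorname{edl}(T)=\infty$. An RST is *complete* if all its leaves are normal forms. Extending an RST to a complete one neither increases $|T|$ nor decreases $\operatorname{edl}(T)$, so it suffices to consider complete RSTs.

**Theorem 3 (Non-Overlapping PTRSs [8, 9]).** *For linear non-overlapping PTRSs, we have fAST $\iff$ iAST, fPAST $\iff$ iPAST, and fSAST $\iff$ iSAST.*

## 4 Relating Variants of AST for Overlay Systems

### 4.1 Notions of Confluence

**Definition 4 (Local Confluence).** $\mathcal S$ is *locally confluent* if any two steps from the same term are the root steps of two finite RSTs with the same multi-distribution $\{p_v:t_v\mid v\text{ leaf}\}$.

In [8], peaks have to be joined by the lifted relation $\rightrightarrows$, which rewrites all reducible entries of a multi-distribution in lockstep. Such a join yields two RSTs as in Def. 4. So every PTRS that is locally confluent in the sense of [8] is also locally confluent in our sense.

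Díaz-Caro and Martínez [4] use a more liberal relation, where one may rewrite entries, split entries, and merge entries with equal terms. A PTRS is *distribution confluent* if this relation is confluent. For this notion, the open problem has a negative answer.

**Counterexample 5 (Distribution Confluence Does Not Suffice).** Consider the linear overlay PTRS $\mathcal S_1$ with the following rules for $i\in\{0,1\}$, where $\bar\imath=1-i$.
$$\begin{array}{lll}
\mathsf a\to\mathsf f(\mathsf b) & \mathsf b\to\{\tfrac12:i,\ \tfrac12:\mathsf k_{\bar\imath}(\mathsf a)\} & \mathsf g_i(i)\to\mathsf a\\[2pt]
\mathsf a\to\bot & \mathsf f(x)\to\{\tfrac12:\mathsf g_0(x),\ \tfrac12:\mathsf g_1(x)\}\quad & \mathsf g_i(\bar\imath)\to\bot\\[2pt]
\mathsf k_i(\bot)\to i\quad
\end{array}$$

*It is not fAST.* Rewrite $\mathsf a$ to $\mathsf f(\mathsf b)$ and apply the $\mathsf f$-rule. In $\mathsf g_i(\mathsf b)$, use the $\mathsf b$-rule with index $i$, and then rewrite $\mathsf g_i(i)$ to $\mathsf a$. Now every leaf contains $\mathsf a$. Repeating this gives an RST without leaves.

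*It is iAST.* An innermost evaluation of $\mathsf a$ passes through terms $E[\mathsf a]$, $E[\mathsf f(i)]$, and $E[\bot]$, where $E$ is a stack of $n\ge0$ contexts of the form $\mathsf f(\mathsf k_j(\Box))$. Give these terms the levels $n+2$, $n+1$, and $n$, respectively. From one such term to the next, one of three things happens:

- The level changes by $+1$ or $-1$, each with probability $\frac12$.
- The level drops by 2, via $\mathsf a\to\bot$.
- The level stays the same, via a $\mathsf k$-rule, and the next move is of the first kind.

So the level is a non-negative integer-valued supermartingale, and it is almost surely eventually constant. On an infinite path it changes infinitely often. Hence $\mathsf a$ is iAST. For a unary symbol $h$ and a normal form $u$, the term $h(u)$ reaches $\mathsf a$ or a normal form within two steps. Thus $h(t)$ is iAST whenever $t$ is. This covers $\mathsf b$, and then all terms.

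*It is distribution confluent.* We define a distribution $D(t)$ on normal forms. Let $D(\mathsf a)$ be the point mass at $\bot$, and let $D(\mathsf b)$ be uniform on $\{0,1\}$. The other constants and the variables denote themselves. To obtain $D(h(t))$, sample $u$ from $D(t)$ and evaluate $h(u)$ without the rule $\mathsf a\to\mathsf f(\mathsf b)$.

Every rule satisfies $D(\ell\sigma)=\sum_jp_jD(r_j\sigma)$, and $D(h(t))$ is linear in $D(t)$. So the average of $D$ over a multi-distribution is invariant under rewriting, splitting, and merging. Without $\mathsf a\to\mathsf f(\mathsf b)$ there are no infinite paths. Hence every multi-distribution reduces to this average, which proves confluence.

In particular, Nishida's theorem does not carry over to PTRSs, not even to linear ones. The reason is that full rewriting can postpone the choice of a rule until a coin has been tossed. If peaks are only joinable *locally* up to merging, then even iSAST is not enough.

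**Counterexample 6 (Local Joinability up to Merging Does Not Suffice).** Let $\mathcal S_2$ consist of the $\mathsf f$-rule of $\mathcal S_1$ and, for $i\in\{0,1\}$, the rules
$$\mathsf b\to\{\tfrac13:\mathsf b,\ \tfrac13:\mathsf b,\ \tfrac13:i\},\qquad \mathsf g_i(i)\to\mathsf f(\mathsf b).$$
All variables are balanced, so non-critical peaks commute. The peak at $\mathsf b$ is joined as follows.

- After rule 0, apply rule 1 to both $\mathsf b$'s. Then apply rule 0 to one of the four new $\mathsf b$'s and rule 1 to the other three.
- After rule 1, apply rule 0 to both $\mathsf b$'s and then to all four new ones.

After merging, both sides give $\{\frac8{27}:\mathsf b,\frac{10}{27}:0,\frac9{27}:1\}$.

An innermost round from $\mathsf f(\mathsf b)$ takes at most 5 steps in expectation and ends in a normal form with probability $\frac12$. By induction on terms, $\mathcal S_2$ is iSAST. But if one applies the $\mathsf f$-rule first and uses only rule $i$ below $\mathsf g_i$, then no normal form is ever reached. So $\mathcal S_2$ is not fAST.

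### 4.2 From iAST to fAST

Def. 4 alone would not cover Thm. 3. For example, the rules $\mathsf f(x)\to\bot$ and $\mathsf c\to\{\frac12:0,\frac12:1\}$ are linear and non-overlapping, but $\mathsf f(\mathsf c)$ yields both $\{1:\bot\}$ and $\{\frac12:\bot,\frac12:\bot\}$. We therefore add a second criterion that only concerns critical peaks. It allows merging of those entries that have the same *weight*.

**Definition 7 (Weights).** A *weight function* $w$ assigns a real number $w_j\ge1-p_j$ to the $j$-th branch of every rule. The weight of a path is the sum of the weights of its branches. In an RST $T$, let $w_v$ be the weight of the path to $v$. For a term $u$ and $b\in\mathbb R\cup\{\infty\}$, let
$$P_T(u,b)=\sum_{v\text{ leaf},\ t_v=u,\ w_v\le b}p_v .$$
We write $T\preceq T'$ ("$T$ is at most as heavy as $T'$") if $P_T(u,b)\ge P_{T'}(u,b)$ for all $u$ and $b$. We write $T\equiv T'$ if $P_T=P_{T'}$.

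Two examples are $w^{\mathrm{len}}$, which gives every branch weight 1, and $w^{\log}$, which gives it weight $-\ln p_j$. For $w^{\log}$ we have $w_v=-\ln p_v$, so finite RSTs with the same multi-distribution of leaves satisfy $T\equiv T'$.

**Definition 8 ($w$-Joinable).** A critical peak is *$w$-joinable* if its two steps are the root steps of finite RSTs $T_1\equiv T_2$ whose other steps instantiate all unbalanced variables by constructor terms. Unless the peak is a root peak, these constructor terms must be ground.

**Example 9.** The following linear overlay PTRS adds numbers by recursion on either argument, and it lets a scheduler interleave two random walks.
$$\begin{array}{ll}
\mathsf{plus}(0,y)\to y & \mathsf{plus}(\mathsf s(x),y)\to\mathsf s(\mathsf{plus}(x,y))\\
\mathsf{plus}(x,0)\to x\qquad & \mathsf{plus}(x,\mathsf s(y))\to\mathsf s(\mathsf{plus}(x,y))
\end{array}$$
$$\begin{array}{l}
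\mathsf{run}(\mathsf s(x),y)\to\{\tfrac12:\mathsf{run}(x,y),\ \tfrac12:\mathsf{run}(\mathsf s(\mathsf s(x)),y)\}\\[2pt]
\mathsf{run}(x,\mathsf s(y))\to\{\tfrac12:\mathsf{run}(x,y),\ \tfrac12:\mathsf{run}(x,\mathsf s(\mathsf s(y)))\}
\end{array}$$
Thm. 3 does not apply. However, every critical peak is $w^{\log}$-joinable with at most one further step on each branch.

**Theorem 10 (From iAST to fAST (1)).** *Let $\mathcal S$ be a linear overlay PTRS such that*

*(a) $\mathcal S$ is locally confluent, or*

*(b) there is a weight function $w$ for which all critical peaks are $w$-joinable.*

*Then $\operatorname{edh}_{\mathsf f}(t)=\operatorname{edh}_{\mathsf i}(t)$ for all terms $t$, and*
$$\begin{aligned}
\mathcal S\text{ is fAST}&\iff\mathcal S\text{ is iAST},\\
\mathcal S\text{ is fSAST}&\iff\mathcal S\text{ is iSAST}.
\end{aligned}$$
*If $\Sigma$ contains a symbol of arity at least two, then $\mathcal S$ is fPAST iff it is iPAST.*

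*Proof Sketch.* In a tree, different branches may use different rules for the same redex, so an innermost step cannot be moved to the root. Along a single path there is no such conflict. Hence iAST excludes infinite paths of positive probability, and thus infinite paths of finite weight (Lemma 20).

Rewriting with a finite weight budget is therefore well founded. By induction over the budget, every complete RST is at most as heavy as one fixed innermost RST (Lemma 19). This gives fAST and a unique distribution of results. Uniqueness makes expected runtimes compositional, which yields the claims on runtime (App. B). ∎

Case (a) answers the question of [8]. None of the hypotheses of Thm. 10 can simply be deleted.

- Counterex. 5 is a linear overlay system, so some joinability condition is needed.
- The linear TRS $\{\mathsf f(\mathsf a)\to\mathsf f(\mathsf a),\ \mathsf a\to\mathsf b\}$ satisfies (a) and (b). It is innermost terminating but not terminating, so the overlay condition is needed.
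- The counterexamples in [8, Sect. 4.1] to dropping right- or left-linearity have no critical peaks, so they satisfy (b).

The next example shows that the proviso for PAST is needed too.

**Counterexample 11 (PAST over Unary Signatures).** Over $\Sigma=\{\mathsf a,0,\mathsf f,\mathsf g\}$, consider the infinite linear overlay PTRS with the rules $\mathsf a\to\mathsf g^n(0)$ for all $n\in\mathbb N$ and
$$\mathsf g(x)\to x,\qquad \mathsf f(x)\to\{\tfrac12:\mathsf f(x),\tfrac12:x\},\qquad \mathsf f(x)\to\{\tfrac12:\mathsf g(\mathsf f(x)),\tfrac12:\mathsf g(x)\}.$$
Critical peaks are joined by the $\mathsf g$-rule and all other peaks commute. So the system is locally confluent.

It is even locally confluent in the lockstep sense of [8]. To see this, continue matching leaves of the joining trees in the same way, but let the shallower side use the second $\mathsf f$-rule and a $\mathsf g$-step in place of the first $\mathsf f$-rule. The $\mathsf a$- and $\mathsf g$-rules terminate, so after finitely many steps all matching leaves are normal or have equal depth. Then extend the reducible ones identically to a common, sufficiently large depth.

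If a term contains $\mathsf a$, then its innermost evaluation starts with an $\mathsf a$-step. Afterwards, the symbol count $4\cdot\#\mathsf f+\#\mathsf g$ drops by at least 1 per step in expectation. So the system is iPAST. It is not fPAST: from $\mathsf f(\mathsf a)$, the first $\mathsf f$-rule reaches $\mathsf a$ after $k$ steps with probability $2^{-k}$, and there we choose $n=2^k$.

For SAST, distribution confluence is sufficient, in contrast to Counterex. 5.

**Theorem 12 (From iSAST to fSAST).** *A linear, distribution confluent overlay PTRS is fSAST iff it is iSAST.*

## 5 Improving Applicability

### 5.1 Allowing Overlaps Below the Root

For AST, the overlay condition only serves to exclude infinite paths of finite weight. For $w^{\mathrm{len}}$, there are no such paths.

**Theorem 13 (From iAST to fAST (2)).** *Let $\mathcal S$ be a linear PTRS whose critical peaks are all $w^{\mathrm{len}}$-joinable. Then $\operatorname{edh}_{\mathsf f}=\operatorname{edh}_{\mathsf i}$, and we have fAST $\iff$ iAST, fPAST $\iff$ iPAST, and fSAST $\iff$ iSAST.*

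There is no condition on the signature here, so Thm. 3 is the special case without critical peaks. Thm. 13 also applies to the following random walk on the integers, which is not an overlay system. In each of its critical peaks, both steps have the same result.
$$\mathsf p(\mathsf s(x))\to x,\qquad\mathsf s(\mathsf p(x))\to x,\qquad\mathsf{rw}(x)\to\{\tfrac13:\mathsf{rw}(\mathsf s(x)),\tfrac13:\mathsf{rw}(\mathsf p(x)),\tfrac13:x\}$$

### 5.2 Weakening Linearity

*Spareness* [6, 8] allows the duplication of normal forms. We permit a larger class of terms to be duplicated, and also to be compared by non-left-linear rules.

**Definition 14 ($w$-Linear).** A term is *weightless* if all paths from it have weight 0. A step is *$w$-linear* if it instantiates all non-linear variables of its rule by weightless terms. A term is *$w$-linear* if all steps from its reducts are $w$-linear.

For $w^{\mathrm{len}}$, the weightless terms are the normal forms. For $w^{\log}$, they are the terms whose evaluation can never use a rule with several branches.

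**Theorem 15 (From iAST to fAST (3)).** *Let $\mathcal S$ be an overlay PTRS. Assume that $\mathcal S$ is locally confluent and $w=w^{\log}$, or that all its critical peaks are $w$-joinable.*

1. *Every $w$-linear term is fAST iff it is iAST.*
2. *Every $w^{\mathrm{len}}$-linear term $t$ satisfies $\operatorname{edh}_{\mathsf f}(t)=\operatorname{edh}_{\mathsf i}(t)$.*

In an ordinary TRS, all terms are weightless for $w^{\log}$, so Thm. 15 contains Thm. 1. It also contains the AST criterion of [8] for orthogonal spare PTRSs on basic terms.

**Example 16.** Consider the non-overlapping rules
$$\mathsf{loop}(x)\to\{\tfrac12:\mathsf{loop}(\mathsf d(x)),\tfrac12:x\},\qquad\mathsf d(x)\to\mathsf c(x,x),\qquad\mathsf c(x,x)\to x.$$
This PTRS is neither left-linear nor spare. In reducts of $\mathsf{loop}(0)$, the symbol $\mathsf{loop}$ never occurs below $\mathsf d$ or $\mathsf c$, so $\mathsf{loop}(0)$ is $w^{\log}$-linear. Its innermost evaluation takes at most three steps per round, and each round is the last with probability $\frac12$. So it is iSAST, and it is fAST by Thm. 15.

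It is not fPAST, since it reaches $\mathsf d^n(0)$ with probability $2^{-n-1}$, and this term admits $2^n-1$ steps. Thus part 2 of Thm. 15 needs its stronger hypothesis.

## 6 Conclusion

For linear PTRSs, Gramlich's criterion carries over to AST and SAST, and to PAST if the signature has a symbol of arity at least two. For AST, it is essential that joining does not merge equal terms without restriction.

For a finite PTRS, the joinability conditions of Thm. 10(b) and Thm. 13 are witnessed by finitely many finite trees. They could therefore be checked before an innermost termination proof, although we have not implemented this. We do not know whether the proviso for PAST is needed for finite PTRSs.

## References

1. M. Avanzini, U. Dal Lago, A. Yamada. On probabilistic term rewriting. *Sci. Comput. Program.* 185, 2020.
2. F. Baader, T. Nipkow. *Term Rewriting and All That*. Cambridge University Press, 1998.
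3. O. Bournez, F. Garnier. Proving positive almost-sure termination. *RTA*, 2005.
4. A. Díaz-Caro, G. Martínez. Confluence in probabilistic rewriting. *ENTCS* 338, 2018. arXiv:1708.03536.
5. C. Faggian. Probabilistic rewriting and asymptotic behaviour: on termination and unique normal forms. *LMCS* 18(2), 2022.
6. F. Frohn, J. Giesl. Analyzing runtime complexity via innermost runtime complexity. *LPAR*, 2017.
7. B. Gramlich. Abstract relations between restricted termination and confluence properties of rewrite systems. *Fundam. Inform.* 24, 1995.
8. J.-C. Kassing, F. Frohn, J. Giesl. From innermost to full almost-sure termination of probabilistic term rewriting. *FoSSaCS*, 2024. Full version: arXiv:2310.06121.
9. J.-C. Kassing, J. Giesl. From innermost to full probabilistic term rewriting: almost-sure termination, complexity, and modularity. *LMCS* 21(4:28), 2025.
10. N. Nishida. Termination of innermost-terminating right-linear overlay term rewrite systems. *WST*, 2026. Proceedings: arXiv:2607.13065.
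11. V. van Oostrom. Random descent. *RTA*, 2007.
12. V. van Oostrom, Y. Toyama. Normalisation by random descent. *FSCD*, 2016.

## Appendix

### A Proofs

Fix a weight function $w$. A *Zeno path* is an infinite path of finite weight. Its branch probabilities satisfy $\sum_n(1-p_n)<\infty$, so it has positive probability.

Weightless terms are closed under subterms and reducts. Every step from a weightless term has a single branch, since weight 0 forces probability 1.

Both of our joinability hypotheses imply the following local condition, which is modeled on the ordered diagrams of [11, 12].

**Definition 17 (Dominated).** Let $N$ be a set of steps. For two steps $\alpha,\beta$ from the same term, write $\beta\sqsubseteq\alpha$ if they are the root steps of finite RSTs $T_\alpha,T_\beta$ such that $T_\beta\preceq T_\alpha$ and all non-root steps of $T_\beta$ are in $N$.

A term $s$ is *dominated* if it is normal or has an innermost step $\alpha_s$ such that

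- $\beta\sqsubseteq\alpha_s$ for all steps $\beta$ from $s$, and
- $\alpha_s\sqsubseteq\beta$ for all steps $\beta\in N$ from $s$.

Call a step *conservative* if it instantiates all unbalanced variables by weightless terms. Innermost steps are conservative.

**Lemma 18 (From Joinability to Domination).**

1. *If $\mathcal S$ is locally confluent, then every term is dominated for $w^{\log}$ and the set $N$ of all steps.*
2. *If all critical peaks are $w$-joinable and all steps from $s$ are $w$-linear, then $s$ is dominated for $w$ and the set $N$ of conservative steps.*

*Proof.* Part 1 holds because the trees of Def. 4 are related by $\equiv$.

For part 2, let $\alpha$ be any innermost step from $s$. Let $\beta\ne\alpha$ be a step from $s$ with the rule $\ell\to\{p_1:r_1,\dots,p_k:r_k\}$ and the substitution $\sigma$. (The case $\beta=\alpha$ is trivial.) We construct $T_\beta\preceq T_\alpha$ such that the non-root steps of $T_\beta$ are conservative. If $\beta$ is conservative, then we also obtain $T_\alpha\equiv T_\beta$ with conservative non-root steps in $T_\alpha$. Since $\beta$ is not strictly below $\alpha$, there are four cases.

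*(A) The positions are parallel.* Continue each branch of $\alpha$ with $\beta$, and each branch of $\beta$ with $\alpha$. Both trees have the same leaves, with the same probabilities and weights.

*(B) $\alpha$ lies in a weightless term $\sigma(x)$.* Then $\alpha$ has a single branch of weight 0. In $T_\alpha$, repeat it in the other copies of $\sigma(x)$ in $\ell\sigma$, and then apply the rule of $\beta$. In $T_\beta$, perform it in all copies of $\sigma(x)$ in each $r_j\sigma$. Then $T_\alpha\equiv T_\beta$. All copies of $\alpha$ are innermost. The copy of $\beta$ is conservative if $\beta$ is, because reducts of $\sigma(x)$ are weightless.

*(C) $\alpha$ lies in a term $\sigma(x)$ that is not weightless.* By $w$-linearity, $x$ occurs once in $\ell$ and at most once in each $r_j$. In $T_\alpha$, continue every branch with the rule of $\beta$. In $T_\beta$, continue branch $j$ with the copy of $\alpha$ if $x$ occurs in $r_j$. For these $j$, the corresponding leaves of both trees agree.

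For any other $j$, the single leaf of $T_\beta$ corresponds to leaves of $T_\alpha$ with the same term, the same total probability, and at least the same weight. Hence $T_\beta\preceq T_\alpha$. If $\beta$ is conservative, then $x$ is balanced. So $T_\alpha\equiv T_\beta$, and the copies of $\beta$ are conservative.

*(D) $\alpha$ is at a non-variable position of $\ell$.* Then the two steps arise from a critical peak by applying a substitution $\delta$ and a context $C$. Apply $\delta$ and $C$ to the trees of Def. 8, which preserves $\equiv$.

For a root peak, the common redex is innermost, so $\delta$ maps the variables of the peak to normal forms. For other peaks, the constructor terms of Def. 8 are ground. In both cases, all non-root steps instantiate their unbalanced variables by normal forms, so they are conservative. ∎

If all reducts of $s$ are dominated, let $F_s$ be the complete innermost RST with root $s$ that uses the step $\alpha_t$ at every node with a reducible term $t$.

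**Lemma 19 (Newman's Lemma with a Budget).** *Let $U$ be a set of dominated terms that is closed under reducts, such that no Zeno path starts in $U$. Then $T\preceq F_s$ for every complete RST $T$ with root $s\in U$.*

*Proof.* Fix a normal form $u$ and let $V(s,b)=P_{F_s}(u,b)$ for $b\in\mathbb R$. This is non-decreasing in $b$ and vanishes for $b<0$. For a finite RST $T$ with root in $U$, let
$$V(T,b)=\sum_{v\text{ leaf}}p_v\,V(t_v,b-w_v).$$
We regard a step as an RST of depth 1. Thus $V(\alpha_s,b)=V(s,b)$. For finite trees we have
$$T\preceq T'\implies V(T,b)\ge V(T',b).\tag{1}$$
Indeed, for each term $t$, the function $c\mapsto V(t,b-c)$ is non-negative and non-increasing. On the finitely many leaf weights, it is therefore a non-negative combination of indicator functions of sets $\{c\mid c\le b'\}$.

We claim that every step $\beta$ from a term $s\in U$ satisfies
$$V(\beta,b)\ge V(s,b),\quad\text{with equality if }\beta\in N.\tag{2}$$
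For $b<0$, both sides are 0. Let $(s,b)\succ(t,b-c)$ if $b\ge0$ and a branch of weight $c$ leads from $s$ to $t$. An infinite $\succ$-chain would be a Zeno path. So we can use induction on the transitive closure of $\succ$.

Let $b\ge0$, and let $T_\gamma$ be a finite RST from $s$ with root step $\gamma$. For each non-root node $v$, claim (2) holds at $(t_v,b-w_v)$: either $b-w_v<0$, or this pair is smaller than $(s,b)$. Building $T_\gamma$ from $\gamma$ by expanding one leaf at a time gives $V(T_\gamma,b)\ge V(\gamma,b)$. Equality holds if all non-root steps are in $N$.

Together with (1), this shows that $\beta\sqsubseteq\alpha$ implies
$$V(\beta,b)=V(T_\beta,b)\ge V(T_\alpha,b)\ge V(\alpha,b)$$
for any two steps $\alpha,\beta$ from $s$. Since $s$ is dominated, (2) follows.

Now let $T$ be a complete RST from $s$. By König's Lemma, only finitely many of its nodes have weight at most $b$. Cut $T$ at a depth greater than that of all these nodes, obtaining a finite tree $T'$. By (2), we have $V(s,b)\le V(T',b)$. The leaves of $T'$ with weight at most $b$ are exactly those of $T$, and they are normal forms. Hence $V(T',b)=P_T(u,b)$. The case $b=\infty$ follows by taking limits. ∎

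**Lemma 20 (No Infinite Paths of Positive Probability).** *Let $\mathcal S$ be an overlay system. Let $U$ be a set of dominated $w$-linear terms that is closed under subterms and reducts. If $t\in U$ starts an infinite path of probability $a>0$, then some innermost RST $T$ with root $t$ satisfies $|T|\le1-a$.*

*Proof.* **1. Normalizing inert subterms.** This part follows the idea of [7]. Call a term of $U$ *inert* if it is weightless and starts no infinite path. Inert terms are closed under subterms and reducts, and their complete RSTs are finite paths. Lemma 19, applied to the set of inert terms, shows that each of them has a unique normal form.

Let $\Phi(s)$ result from $s\in U$ by replacing all maximal inert subterms by their normal forms. Uniqueness of these normal forms gives the following.

> **(∗)** If $s'$ results from $s$ by normalizing any number of parallel inert subterms, then $s'$ reaches $\Phi(s)$ by innermost single-branch steps of weight 0.

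Consider a branch from $s=C[\ell\sigma]$ to $s_1=C[r_j\sigma]$.

*(i) $\ell\sigma$ is inert.* Then the branch has weight 0 and probability 1. It replaces a maximal inert subterm by an inert term with the same normal form. So $\Phi(s)$ results from $s_1$ by normalizing parallel inert subterms, and it reaches $\Phi(s_1)$ by (∗).

*(ii) $\ell\sigma$ is not inert.* Then no term containing it is inert. Let $\sigma'(x)=\Phi(\sigma(x))$ for the variables $x$ of $\ell$. If $q$ is a proper subterm of $\ell$ and $q\sigma$ is inert, then $q\sigma'$ is a reduct of $q\sigma$, and it is normal by (OS). Hence $\Phi(s)=C'[\ell\sigma']$, where $C'$ results from $C$ by normalizing the maximal inert subterms parallel to the hole. The same rule and branch lead to $C'[r_j\sigma']$, which reaches $\Phi(s_1)$ by (∗).

So every path from $s$ induces a path from $\Phi(s)$ with the same weight and probability.

An infinite path induces an infinite one. Otherwise, from some point on, all its branches have type (i). Such a branch cannot enlarge the finite set of positions of non-inert subterms, so this set becomes constant. Then one of finitely many inert subterms is rewritten infinitely often, which is impossible.

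Consequently, $\Phi$ maps non-inert terms to non-inert terms. Every subterm of $\Phi(s)$ is normal or has the form $\Phi(s')$ for a non-inert subterm $s'$ of $s$. Thus no redex in $\Phi(s)$ is inert.

**2. Moving one innermost step forward.** Let $s\in U$ start an infinite path of probability $a>0$. We construct a finite innermost RST from $s$ with at least one step, and we mark some of its leaves. Each marked leaf $v$ will start an infinite path of probability $a_v>0$, such that
$$\sum_{v\text{ marked}}p_v\,a_v\ge a.\tag{3}$$
First rewrite $s$ to $\Phi(s)$ by (∗). By Step 1, $\Phi(s)$ starts an infinite path $\rho$ of probability $a$. Write $\Phi(s)=C_0[u]$ for an innermost redex $u$. Recall that $u$ is not inert.

If $u$ is weightless, then it starts an infinite path, which has probability 1. The first step of this path is innermost. Perform it and mark the only leaf, with $a_v=1$.

Otherwise, follow this occurrence of $u$ along $\rho$ until it is contracted or erased. No step takes place strictly below it. If a step takes place strictly above it, then by (OS) the occurrence lies in some $\sigma(x)$. This term is not weightless, so $x$ occurs once in the left-hand side and at most once in the chosen right-hand side.

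Hence this initial part of $\rho$ has the form $C_0[u],C_1[u],\dots$ For every term $u'$, the same rules and branches give a path $C_0[u'],C_1[u'],\dots$ A branch that erases the occurrence leads to the same term for every $u'$. There are two cases.

- *The occurrence is contracted in $C_n[u]$*, by a branch of probability $p$ that replaces $u$ by $u'$. Apply the same rule to $u$ in $C_0[u]$, and mark only the leaf $C_0[u']$ of this branch. The path $C_0[u'],\dots,C_n[u']$, followed by the rest of $\rho$, is infinite and has probability $a/p$.
- *The occurrence is never contracted.* Apply any applicable rule to $u$ in $C_0[u]$ and mark all leaves. From each of them, we can replay $\rho$ with probability $a$.

In both cases, (3) holds.

**3. Taking the limit.** Start with $t$ and repeat Step 2 at all marked leaves. After every round, (3) holds for the whole tree. So the unmarked leaves created so far have total probability at most $1-a$. The union $T$ of these trees is an innermost RST, and each of its leaves is an unmarked leaf of some round. Hence $|T|\le1-a$. ∎

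For a term $t$, let $U(t)$ be the set of all subterms of reducts of $t$. It is closed under subterms and reducts.

*Proof of Thm. 15(1).* Clearly, fAST implies iAST. Let $t$ be $w$-linear and iAST. All terms in $U(t)$ are $w$-linear, and they are dominated by Lemma 18. By Lemma 20, no Zeno path starts in $t$. Then none starts in any term of $U(t)$, since it would extend to a Zeno path from $t$. By Lemma 19, every complete RST $T$ from $t$ satisfies
$$|T|=\sum_uP_T(u,\infty)\ge\sum_uP_{F_t}(u,\infty)=|F_t|=1.\qquad∎$$

In a linear PTRS, all terms are $w$-linear for every $w$. So this also proves Thm. 10 for AST.

*Proof of Thm. 13.* All terms are dominated by Lemma 18(2), and there are no Zeno paths for $w^{\mathrm{len}}$. So $T\preceq F_t$ holds for every complete RST $T$ from $t$. Since weight equals depth, we have
$$\operatorname{edl}(T)=\sum_{n\ge0}\Big(1-\sum_uP_T(u,n)\Big).$$
Thus $|T|\ge|F_t|$ and $\operatorname{edl}(T)\le\operatorname{edl}(F_t)$. As $F_t$ is innermost, all claims follow. ∎

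### B PAST & SAST

The next lemma is a probabilistic counterpart of the result of [6] on the runtime of spare overlay TRSs.

**Lemma 21 (Expected Derivation Height).** *Let $\mathcal S$ be an overlay system. Let $U$ be a set of $w^{\mathrm{len}}$-linear terms that is closed under subterms and reducts. Assume that each $s\in U$ has a probability distribution $D(s)$ such that $P_T(\cdot,\infty)=D(s)$ for all complete innermost RSTs $T$ from $s$. Then $\operatorname{edh}_{\mathsf f}(s)=\operatorname{edh}_{\mathsf i}(s)$ for all $s\in U$.*

*Proof.* Let $h(s)\in[0,\infty]$ be the supremum of $\operatorname{edl}(T)$ over the complete RSTs from $s$ that always rewrite the leftmost innermost redex. Since $h\le\operatorname{edh}_{\mathsf i}\le\operatorname{edh}_{\mathsf f}$, it suffices to show $\operatorname{edh}_{\mathsf f}\le h$ on $U$.

**1. Compositionality.** Such a tree for $f(s_1,\dots,s_n)$ normalizes $s_1,\dots,s_n$ in this order to terms $u_1,\dots,u_n$, and then continues with $f(u_1,\dots,u_n)$. The tree used for $s_i$ may depend on the earlier history, but its results always have the distribution $D(s_i)$. So the $u_i$ are independent with $u_i\sim D(s_i)$, whichever trees are used. Since these trees can be chosen separately, we obtain
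$$\begin{aligned}
h(f(s_1,\dots,s_n))&=\textstyle\sum_ih(s_i)+\mathbb E\,h(f(u_1,\dots,u_n)),\\
D(f(s_1,\dots,s_n))&=\mathbb E\,D(f(u_1,\dots,u_n)).
\end{aligned}$$
By induction on the context $C$, it follows that for all $C[s]\in U$,
$$h(C[s])=h(s)+\mathbb E_{u\sim D(s)}\,h(C[u]),\qquad D(C[s])=\mathbb E_{u\sim D(s)}\,D(C[u]).\tag{4}$$
For $C=\Box$, this holds because $u$ is normal. For $C=f(\dots,C',\dots)$, expand $C[s]$ and each $C[u]$ by the two equations above, and use (4) for $C'$.

**2. $h$ is a ranking function.** Consider a step from $C[\ell\sigma]\in U$ with the rule $\ell\to\{p_1:r_1,\dots,p_k:r_k\}$. Let $X$ be the set of variables $x$ of $\ell$ for which $\sigma(x)$ is reducible. Each of them occurs once in $\ell$ and at most once in each $r_j$.

Let $H=\sum_{x\in X}h(\sigma(x))$. Let $\sigma'$ be the random substitution with independent values $\sigma'(x)\sim D(\sigma(x))$ for $x\in X$, which agrees with $\sigma$ elsewhere. Applying (4) once per variable gives
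$$h(C[\ell\sigma])=H+\mathbb E\,h(C[\ell\sigma']),\qquad h(C[r_j\sigma])\le H+\mathbb E\,h(C[r_j\sigma']).\tag{5}$$
By (OS), all proper subterms of $\ell\sigma'$ are normal. So applying the rule at its root is a leftmost innermost step, and thus
$$h(\ell\sigma')\ge1+\sum_jp_j\,h(r_j\sigma'),\qquad D(\ell\sigma')=\sum_jp_j\,D(r_j\sigma').$$
By (4), this yields $h(C[\ell\sigma'])\ge1+\sum_jp_j\,h(C[r_j\sigma'])$. Taking expectations and using (5), we get
$$h(C[\ell\sigma])\ge1+\sum_jp_j\,h(C[r_j\sigma]).$$
By induction on the depth, every finite RST $T$ from $s\in U$ satisfies $\operatorname{edl}(T)\le h(s)$. For infinite RSTs, take the supremum over their finite truncations. ∎

*Proof of Thm. 15(2).* If $t$ is not iAST, then both heights are infinite. Otherwise, $t$ is fAST by part 1, since $w^{\mathrm{len}}$-linear terms are $w$-linear for every $w$. Then every $s\in U(t)$ is fAST as well. As in the proof of part 1, Lemma 19 gives $P_T(\cdot,\infty)\ge P_{F_s}(\cdot,\infty)$ for all complete RSTs $T$ from $s$. Both sides have total mass 1, so they are equal. Now Lemma 21 applies to $U(t)$. ∎

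*Proof of Thm. 10 for SAST and PAST.* The claims on $\operatorname{edh}$ and SAST follow from Thm. 15(2).

For PAST, let $\mathcal S$ be iPAST. Then it is iAST, so there are no Zeno paths and Lemma 19 applies to the set of all terms. Assume that a complete RST $T$ from some term $t$ has $\operatorname{edl}(T)=\infty$. Then $\operatorname{edh}_{\mathsf i}(t)=\operatorname{edh}_{\mathsf f}(t)=\infty$.

We first show that $F_t$ has infinitely many leaves. Otherwise, let $b$ be their maximal weight. Since $T\preceq F_t$ and $|F_t|=1$, the leaves of $T$ with weight at most $b$ have total probability 1. By König's Lemma, there are only finitely many of them. Every node has positive probability, so no node of $T$ is deeper than all these leaves. Hence $T$ is finite, which contradicts $\operatorname{edl}(T)=\infty$.

Now we use the idea behind the comparison of PAST and SAST in [9]. Let $f$ have arity at least two, and consider $f(t,t,x,\dots,x)$ for a variable $x$. Evaluate the first argument according to $F_t$. At each of its leaves $v$, evaluate the second argument by an innermost RST with $\operatorname{edl}\ge1/p_v$. Each leaf of $F_t$ then contributes at least 1 to the expected length. So the resulting innermost RST has infinite expected length, which contradicts iPAST. ∎

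*Proof of Thm. 12.* Clearly, fSAST implies iSAST. Let $\mathcal S$ be iSAST, and thus iAST. By [4, Lemma 5.6], in a distribution confluent system, any two evaluations of a term that both terminate with probability 1 have the same limit distribution. So Lemma 21 applies to the set of all terms. ∎
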